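# A Short Proof of the Local Covariance Error Bound for Multi-Scan Registration

Claude

*Autonomous unpublished manuscript*

The covariance of registered scan poses is commonly predicted from second derivatives of the registration objective. The main analytical result of Huang, Liang and Huang (2020) bounds the error of this prediction by $O(\sigma^3)$ at noise level $\sigma$, both at the ground truth and at a reconstruction within $O(\sigma)$ of it. We derive the two cases from one application of the fundamental theorem of calculus, with an explicit constant. The result concerns the local minimizer of a fixed objective under small bounded noise. It assumes a positive definite Hessian and Lipschitz second derivatives at the ground truth. The proof uses no power series, implicit function theorem, fixed point theorem, or perturbation formula for inverse matrices. We also recover the original auxiliary estimates, stating the localization hypothesis that two of them need. One of those two is false as printed.

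CCS Concepts: • **Computing methodologies** → **Point-based models**.

Additional Key Words and Phrases: covariance approximation, multi-scan registration, averaged Hessian

## 1 INTRODUCTION

Predicting the uncertainty of aligned scans is a basic task in 3D reconstruction. A registration method minimizes an objective $f(x,y,p)$ over the poses $x$, where $y$ is the sensor noise and $p$ is the underlying geometry. The standard prediction treats the minimizer $x^\star$ as linear in $y$. Evaluating the linear map at the true geometry gives a covariance $\overline C$, and evaluating it at a reconstruction gives a computable covariance $C$.

Huang, Liang and Huang [2020], henceforth HLH, justify this practice by the estimate

$$\sigma^{-2}\max\big(\|C-V[x^\star]\|,\ \|\overline C-V[x^\star]\|\big)\le \text{const}\cdot\sigma, \tag{1}$$

which holds with high probability. Here $V$ denotes covariance. This is their Proposition 1, whose formal development in their Appendix A they call the main analysis result. That development expands the gradient in a tensor power series, derives a quadratic inequality for a remainder, and selects one of its two branches. A separate argument compares $C$ with $\overline C$.

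In this paper, we prove (1) in three short steps. Averaging the second derivatives along the segment from $(0,0)$ to $(x,y)$ gives an exact formula $f_x=\tilde Hx+\tilde By$. Its inner product with $x$ locates the minimizer. Subtracting it from the linear system that defines the prediction bounds the error of that prediction. A difference of squares turns this into a covariance bound. The subtraction works at every nearby geometry, so $C$ and $\overline C$ need only one argument. The complete proof is Appendix A.1.

Our contributions are as follows:

- We give an elementary proof of (1) for the local minimizer under small bounded noise. A Lipschitz condition replaces the original bounds on derivatives of all orders.
- We show that the resulting powers of $\sigma$ and of the condition number are optimal under our assumptions.
- We recover the conclusions of HLH Theorems 5–7, the first two under the localization assumed in their original proofs. We show by example that HLH Theorem 5 needs a correction.

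## 2 RELATED WORKS

We discuss the origin of the covariance formula and the closest techniques for bounding its error.

### 2.1 Covariance of Implicitly Defined Estimators

Fessler [1996] derives approximate means and variances from the implicit function theorem and Taylor expansion. Censi [2007] applies first-order propagation to scan matching. Bonnabel et al. [2016] study the effect of changing correspondences on this formula. Like HLH, we keep the objective, and hence the correspondences, fixed. We know of no proof of (1) itself other than theirs.

### 2.2 Deterministic Linearization Bounds

The closest techniques come from statistics. Kuchibhotla [2018] uses Banach's fixed point theorem to locate a root and compare it with one Newton step. To deduce (1), one would still linearize that step in $y$ and move the derivatives to the reconstruction. Giordano et al. [2019a], building on Clarke [1983], use an averaged Hessian to bound the error of linearizing an estimator in its data weights. Their argument is the closest to ours. Giordano et al. [2019b] instead bound higher derivatives of the solution map.

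Our ingredients are classical. The averaging formula is Hadamard's lemma. Finding a root by minimizing over a ball and excluding the boundary is familiar from the inverse function theorem [Spivak 1965]. Mean-value proofs of the implicit function theorem are also known [de Oliveira 2014].

The simplification lies in how these ingredients are combined. We average in $x$ and $y$ together and compare directly with the system at the reconstruction. Existence, linearization and the change of geometry then all follow from the same identity.

### 2.3 Optimal Scan Weights

HLH Theorem 1 is a separate matrix inequality used for view planning. It is a case of the Gauss–Markov theorem [Freedman 2004]. We include the classical one-line proof for completeness and do not claim to improve on it.

## 3 OVERVIEW

Section 4 states the covariance bound and relates its assumptions to those of HLH. Section 5 treats their auxiliary estimates, none of which is used in Section 4. Section 6 records the inequality for scan weights. The appendices contain the proofs.

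## 4 COVARIANCE ERROR FOR UNCONSTRAINED OPTIMIZATION

We fix the setting in Section 4.1 and state the bound in Section 4.2.

### 4.1 Local Solutions and Predicted Covariances

We translate $p$ so that the true geometry is $p=0$, and we suppress fixed hyper-parameters. The norm on $x\in\mathbb R^d$ is Euclidean. The norms on $y\in\mathbb R^m$ and on $p$ are arbitrary, and matrices carry the induced operator norms. For $q=(x,y,p)$, write $|q|=\max(|x|,|y|,|p|)$.

**Assumption 1.** *Let $\kappa,L\ge1$, $K:=2\kappa L$ and $0<r\le 1/K$. Let $U$ consist of the points $(x,y,0)$ and $(0,0,p)$ of norm at most $r$. The function $f$ is $C^2$ in $(x,y)$ near each point of $U$,*

$$f_x(0)=0,\qquad f_{xx}(0)\succeq I/\kappa,$$

*and every $q\in U$ satisfies*

$$\|f_{xy}(q)\|\le L,\qquad \|f_{xx}(q)-f_{xx}(0)\|\le L|q|,\qquad \|f_{xy}(q)-f_{xy}(0)\|\le L|q|. \tag{2}$$

Every $C^3$ objective with $f_x(0)=0$ and $f_{xx}(0)\succ0$ qualifies for suitable constants. After scaling $f$ so that $\|f_{xx}(0)\|=1$, we may take $\kappa$ to be the condition number of $f_{xx}(0)$.

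Since $Lr\le1/(2\kappa)$, we have

$$f_{xx}\succeq I/(2\kappa)\quad\text{on }U. \tag{3}$$

Thus, for $|y|\le r$, the function $f(\cdot,y,0)$ is strictly convex on the ball $|x|\le r$. Let $x^\star(y)$ be its minimizer on that ball. Uniqueness and compactness make $x^\star$ continuous. Any stationary point in the ball equals $x^\star(y)$, so this is the local solution studied in HLH Appendix A.2.

The covariance predicted at geometry $p$ is

$$C_p:=J_pV[y]J_p^T,\qquad J_p:=-H_p^{-1}B_p,$$

where $H_p:=f_{xx}(0,0,p)$ and $B_p:=f_{xy}(0,0,p)$. In (1), $\overline C=C_0$ and $C=C_{p^\star}$, where $p^\star$ is the reconstruction.

### 4.2 Approximation Error

**Theorem 1.** *Let Assumption 1 hold, and let $y$ be a random vector with $|y|\le\rho$, where $K\rho<r$. Then $x^\star(y)$ is an interior stationary point, and for every $|p|\le r$,*

$$\|V[x^\star]-C_p\|\le 4K^3\rho^2\,(K\rho+|p|). \tag{4}$$

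Proof. See Appendix A.1. □

The noise model of HLH has independent centered coordinates of variance $\sigma^2$ with $|y_i|\le\delta\sigma$. Theorem 1 needs only the last property. Let $\nu$ be the largest norm of a vector in $[-1,1]^m$. Then $\nu=1$ for the maximum and root-mean-square norms, and $\nu=\sqrt m$ for the Euclidean norm.

**Corollary 1** (HLH Proposition 1). *Let Assumption 1 hold, with $|y_i|\le\delta\sigma$ for all $i$. Let $\gamma>0$, and suppose $K\nu\delta\sigma<r$ and $\gamma\sigma\le r$. On the event $|p^\star|\le\gamma\sigma$,*

$$\frac1{\sigma^2}\max\big(\|C-V[x^\star]\|,\ \|\overline C-V[x^\star]\|\big)\le \sigma\cdot4K^3(\nu\delta)^2(K\nu\delta+\gamma).$$

*If $E|p^\star|^2\le G^2\sigma^2$, this event has probability at least $1-G^2/\gamma^2$. If $|p^\star|\le G'|y|$ and $\gamma\ge G'\nu\delta$, it has probability one.*

Proof. See Appendix A.2. □

HLH model the reconstruction error as $p^\star=Py$. Under their noise model, both conditions then hold in Euclidean norms, with $G=\|P\|_F$ and $G'=\|P\|$.

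**Remark 1.** The regularity conditions of HLH imply Assumption 1. Their objective is nonnegative and vanishes at the origin, so $f_x(0)=0$. Their Theorem 6 represents $f_x$ by its Taylor series and assumes, in Euclidean norms,

$$\|f_{x^{b+1}y^j}(0)\|\le M\alpha^b\beta^j\quad(b,j\ge0),\qquad f_{xx}(0)\succ (M\alpha/\kappa)I. \tag{5}$$

Replacing $x,y,f$ by $\alpha x,\beta y,\alpha f/M$ makes $M=\alpha=\beta=1$. At $q=(x,y,0)$ with $|q|\le1/2$, summing the series bounds both differences in (2) by $e^{2|q|}-1\le4|q|$, and gives $\|f_{xy}(q)\|\le e$. So $L=4$ suffices at these points. At the points $(0,0,p)$, enlarge $L$ to dominate $\|f_{xxp}\|$ and $\|f_{xyp}\|$, the quantities used in their Theorem 7.

The next proposition shows what the constant must depend on.

**Proposition 1.** *Use Euclidean norms and the HLH noise model with $\delta=2$.*

*(a) For each $\kappa\ge1$, there is an instance of Assumption 1 with $L=m=1$ and condition number $\kappa$ such that $\|V[x^\star]-\overline C\|=\frac32\kappa^4\sigma^3+O(\sigma^4)$ as $\sigma\to0$.*

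*(b) For each $m$, there is an instance with $\kappa=1$ and $L=2$ such that $\|V[x^\star]-\overline C\|\ge\frac32\sqrt m\,\sigma^3$ for small $\sigma$.*

Proof. See Appendix A.3. □

By (a), the order $\kappa^4\sigma^3$ in Corollary 1 is optimal. In particular, the constant grows with $\kappa$, although the last sentence of HLH Proposition 1 states the reverse. By (b), the dimension must in general enter through $\nu$ or $L$.

## 5 RESIDUAL AND RECONSTRUCTION ESTIMATES

This section recovers the intermediate estimates of HLH by shortened versions of their own arguments. All norms are Euclidean.

### 5.1 Residual Estimates

Fix $p=0$. Let $x(y)$ be a stationary point and $s(y)$ an approximation to it, both measurable in $y$. Put

$$R:=x-s,\qquad g:=f_x(s,y),\qquad H:=f_{xx}(s,y).$$

**Proposition 2.** *Suppose that positive functions $a(y)$ and $\ell(y)$ satisfy*

$$H\succeq aI,\qquad |g+HR|\le\tfrac12\ell|R|^2. \tag{6}$$

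*(a) Wherever $\ell|R|\le a$, we have $|R|\le2|g|/a$.*

*(b) Suppose $R(0)=0$. Then $\ell|R|\le a$ on every connected set containing $0$ on which $a,\ell,R$ are continuous and $2\ell|g|<a^2$.*

*(c) Suppose $s=J_0y$, $E[y]=0$, and $\ell|R|\le a$ almost surely. If $y$ and $g/a$ have finite second moments, then*

$$\|V[x]-\overline C\|\le4E\frac{|g|^2}{a^2}+4\|J_0\|\,E\frac{|g|\,|y|}{a}. \tag{7}$$

Proof. See Appendix B.1. □

In their proofs, HLH assume that $|R|$ is at most the smaller root of $\frac12\ell t^2-at+|g|$. This implies the localization hypothesis $\ell|R|\le a$. Under it, two choices of $(a,\ell)$ give their conclusions.

- **HLH Theorem 5.** Let $0<\lambda\le\Lambda$ be the extreme eigenvalues of $H$. The series in their condition (34) sums to $-(g+HR)$, so that condition says $|g+HR|\le c\Lambda|R|^2$. With $a=\lambda$ and $\ell=2c\Lambda$, inequality (7) is exactly their bound.
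- **HLH Theorem 6.** Assume (5) and $\alpha|R|\le\zeta$. Put $\tau=\alpha|s|+\beta|y|$, and suppose $\kappa\tau e^\tau<1$, so that their denominator is positive. Summing the series gives $\|H-f_{xx}(0)\|\le M\alpha\tau e^\tau$, and $\|f_{xxx}\|\le M\alpha^2e^{\tau+\zeta}$ between $s$ and $x$. Hence (6) holds with $a=\|f_{xx}(0)\|(1/\kappa-\tau e^\tau)$ and $\ell=M\alpha^2e^{\tau+\zeta}$. Part (a) is their bound (39), for a Taylor approximation $s$ of any order.

**Remark 2.** The printed statement of HLH Theorem 5 omits localization and uses the threshold $|g|\le\lambda/(4c)$. Their Lemma 3, on which it relies, uses $\lambda^2/(4c\Lambda)$, the threshold in part (b). Appendix B.2 shows that the printed statement is false.

### 5.2 Reconstruction Estimate

The following is HLH Theorem 7 with its factor $\dim(y)$ removed.

**Proposition 3.** *Suppose $V[y]=\sigma^2I$, $f$ is $C^3$, and $f_{xx}$ is invertible on the segment from $0$ to $(0,0,p)$. With the maximum taken over that segment,*

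$$\|C_p-C_0\|\le2\sigma^2|p|\max\Big\{\|f_{xx}^{-1}\|^2\|f_{xy}\|\big(\|f_{xx}^{-1}\|\|f_{xy}\|\|f_{xxp}\|+\|f_{xyp}\|\big)\Big\}.$$

Proof. See Appendix B.3. □

## 6 SCAN WEIGHTS FOR VIEW PLANNING

In the view planner of HLH, scan $i$ contributes a matrix $G_i$ and has a real weight $w_i$.

**Proposition 4** (Gauss–Markov; HLH Theorem 1). *If $A:=\sum_iw_iG_iG_i^T$ and $S:=\sum_iG_iG_i^T$ are positive definite, then*

$$A^{-1}\Big(\sum_iw_i^2G_iG_i^T\Big)A^{-1}\succeq S^{-1},$$

*with equality when all weights agree.*

Proof. See Appendix C. □

## 7 CONCLUSIONS AND FUTURE WORK

For a smooth objective with a nondegenerate local minimum and small bounded noise, one averaged-derivative identity bounds the error of both predicted covariances. The bound has the optimal order in the noise level and the condition number.

Like the original analysis, ours does not cover changing correspondences or convergence to a distant minimum. We also leave open the best dependence on the number of scan points for specific registration objectives.

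## REFERENCES

Silvère Bonnabel, Martin Barczyk, and François Goulette. 2016. On the Covariance of ICP-based Scan-matching Techniques. In *American Control Conference*. arXiv:1410.7632.

Andrea Censi. 2007. An Accurate Closed-Form Estimate of ICP's Covariance. In *IEEE International Conference on Robotics and Automation*. 3167–3172.

Brenton R. Clarke. 1983. Uniqueness and Fréchet Differentiability of Functional Solutions to Maximum Likelihood Type Equations. *Ann. Statist.* 11, 4, 1196–1205.

Oswaldo de Oliveira. 2014. The Implicit and the Inverse Function Theorems: Easy Proofs. *Real Analysis Exchange* 39, 1, 207–218.

Jeffrey A. Fessler. 1996. Mean and Variance of Implicitly Defined Biased Estimators (such as Penalized Maximum Likelihood): Applications to Tomography. *IEEE Trans. Image Processing* 5, 3, 493–506.

David A. Freedman. 2004. Notes on the Gauss-Markov Theorem. https://www.stat.berkeley.edu/~census/GaussMar.pdf

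Ryan Giordano, Will Stephenson, Runjing Liu, Michael I. Jordan, and Tamara Broderick. 2019a. A Swiss Army Infinitesimal Jackknife. In *AISTATS*. arXiv:1806.00550.

Ryan Giordano, Michael I. Jordan, and Tamara Broderick. 2019b. A Higher-Order Swiss Army Infinitesimal Jackknife. arXiv:1907.12116.

Xiangru Huang, Zhenxiao Liang, and Qixing Huang. 2020. Uncertainty Quantification for Multi-Scan Registration. *ACM Trans. Graph.* 39, 4, Article 130.

Arun Kumar Kuchibhotla. 2018. Deterministic Inequalities for Smooth M-estimators. arXiv:1809.05172.

Michael Spivak. 1965. *Calculus on Manifolds*. W. A. Benjamin, New York.

## A PROOFS OF THE RESULTS IN SECTION 4

### A.1 Proof of Theorem 1

Fix a value of $y$ and write $x=x^\star(y)$. Let $\tilde H$ and $\tilde B$ be the averages of $f_{xx}(tx,ty,0)$ and $f_{xy}(tx,ty,0)$ over $0\le t\le1$. Since $f_x(0)=0$, the fundamental theorem of calculus gives

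$$f_x(x,y,0)=\tilde Hx+\tilde By. \tag{8}$$

*Step 1: multiply by $x$.* Moving $x$ toward the center of the ball cannot decrease $f$, so $x^Tf_x(x,y,0)\le0$. By (3), (8) and (2),

$$\frac{|x|^2}{2\kappa}\le x^T\tilde Hx\le-x^T\tilde By\le L\rho|x|.$$

Hence $|x|\le K\rho<r$. The minimizer is therefore interior, and both sides of (8) vanish.

*Step 2: subtract.* Let $z=J_py$. Then $V[z]=C_p$, and $|z|\le K\rho$ by (2) and (3). Subtracting $\tilde Hx+\tilde By=0$ from $H_p(x-z)=H_px+B_py$ gives

$$H_p(x-z)=(H_p-\tilde H)x+(B_p-\tilde B)y.$$

Both $|x|$ and $|y|$ are at most $K\rho$. By (2), each matrix difference therefore has norm at most $L(K\rho+|p|)$. Since $\|H_p^{-1}\|\le2\kappa$,

$$|x-z|\le2K^2\rho\,(K\rho+|p|).$$

*Step 3: factor a difference of squares.* For every unit vector $u$,

$$u^T\big(V[x]-V[z]\big)u=\operatorname{Cov}\big(u^T(x-z),\,u^T(x+z)\big).$$

By Cauchy–Schwarz, the right side has absolute value at most

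$$\sup|x-z|\cdot\sup|x+z|\le2K^2\rho\,(K\rho+|p|)\cdot2K\rho.$$

The matrix $V[x]-V[z]$ is symmetric, so maximizing over $u$ proves (4). □

### A.2 Proof of Corollary 1

Take $\rho=\nu\delta\sigma$. Inequality (4) holds for all $|p|\le r$ simultaneously, so we may evaluate it at $0$ and at the realized value of $p^\star$. The first probability claim is Markov's inequality for $|p^\star|^2$. The second follows from $|y|\le\nu\delta\sigma$. □

### A.3 Proof of Proposition 1

Let the $y_i$ independently equal $2\sigma$ with probability $1/5$ and $-\sigma/2$ with probability $4/5$. Their first three moments are $0$, $\sigma^2$ and $\frac32\sigma^3$. In both examples take $r=1/K$ and let $f$ be independent of $p$.

(a) Let

$$f=\frac{x_1^2}{2\kappa}-\frac{x_1^3}{6}-x_1y+\kappa y^2+\frac{x_2^2}{2}.$$

Here $f_{xx}=\operatorname{diag}(1/\kappa-x_1,1)$ and $f_{xy}=(-1,0)^T$, so $L=1$ is admissible. Stationarity gives $x_2^\star=0$ and $x_1^\star=\kappa y+\frac12\kappa^3y^2+O(|y|^3)$. Thus $V[x_1^\star]-\kappa^2\sigma^2=\kappa^4E[y^3]+O(\sigma^4)$.

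(b) Let $h(y)=m^{-1/2}\sum_iy_i+\frac12|y|^2$ and $f=\frac12(x-h(y))^2+|y|^2$. Here $f_{xx}=1$ and $f_{xy}=-(m^{-1/2}\mathbf 1+y)^T$, so $L=2$ is admissible. For small $\sigma$ we have $x^\star=h(y)$, and

$$V[x^\star]-\overline C=\sqrt m\,E[y_1^3]+\tfrac14V[|y|^2]\ge\tfrac32\sqrt m\,\sigma^3.\qquad\square$$

## B PROOFS OF THE RESULTS IN SECTION 5

### B.1 Proof of Proposition 2

(a) By (6), $a|R|\le|HR|\le|g|+\frac12\ell|R|^2\le|g|+\frac12a|R|$.

(b) The continuous function $\ell|R|/a$ vanishes at $0$. If it took the value $1$, part (a) would give $a^2\le2\ell|g|$ there. By connectedness it stays below $1$.

(c) Since $E[s]=0$, every unit vector $u$ satisfies

$$u^T(V[x]-\overline C)u=V[u^TR]+2E[(u^Ts)(u^TR)].$$

The absolute value is at most $E|R|^2+2\|J_0\|E[|y||R|]$. Now apply (a). □

### B.2 The Counterexample in Remark 2

Let

$$f(x,y)=e^{-x_1}+(x_1-1)e^{-y^2}+x_2^2.$$

This function is entire and strictly convex in $x$. Its minimizer is $(y^2,0)$, with value $y^2e^{-y^2}$. Thus $f\ge0$, with equality only at the origin.

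We have $J_0=0$, $s=0$, $H=\operatorname{diag}(1,2)$ and $g=(e^{-y^2}-1,0)$. With $c=1/4$, the printed hypotheses hold for every $y$:

$$|g+HR|=e^{-y^2}-1+y^2\le\tfrac12y^4=c\Lambda|R|^2,\qquad |g|<1=\frac{\lambda}{4c}.$$

The asserted bound, (7) with $a=1$, is at most $4$. Let $y$ take the values $0,3,-3$ with probabilities $\frac12,\frac14,\frac14$. Then $E[y]=0$, but $\|V[x]-\overline C\|=V[y^2]=81/4$. □

### B.3 Proof of Proposition 3

Write $J=J_{tp}$ for $0\le t\le1$. Differentiating $H_{tp}J+B_{tp}=0$ gives

$$\|\dot J\|\le\|f_{xx}^{-1}\|\big(\|f_{xxp}\|\|J\|+\|f_{xyp}\|\big)|p|.$$

The derivative of $C_{tp}=\sigma^2JJ^T$ has norm at most $2\sigma^2\|J\|\|\dot J\|$. Substitute $\|J\|\le\|f_{xx}^{-1}\|\|f_{xy}\|$ and integrate. □

## C PROOF OF THE RESULT IN SECTION 6

Put $D_i=(w_iA^{-1}-S^{-1})G_i$. On expanding $\sum_iD_iD_i^T$, each of the two cross terms equals $-S^{-1}$, so

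$$A^{-1}\Big(\sum_iw_i^2G_iG_i^T\Big)A^{-1}-S^{-1}=\sum_iD_iD_i^T\succeq0.$$

If every $w_i$ equals $w$, then $A=wS$ and every $D_i$ vanishes. □
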